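# The Cost of Precomputed Underestimators: Tight Branch-and-Bound Exponents for Dense Random Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, to leading order in the exponent, the number of branch-and-bound nodes needed to minimize a dense random polynomial of fixed degree $d\ge2$ in $n$ continuous variables over a box, to fixed relative accuracy. We assume that the algorithm branches on variables and that its relaxation is fixed in advance and rescaled to each node. Every linear relaxation of size $2^{n^{o(1)}}$, in any extended space, requires $n^{(\frac{d-1}{2d}-o(1))n}$ nodes with high probability. The monomial-wise separable underestimators of Buchheim and D'Ambrosio attain this exponent. For semidefinite relaxations of the same size the optimal exponent is $\frac{d-2}{4d}$, and a fixed sum-of-squares relaxation attains it. For integer variables with a fixed number $q$ of values, $q^{n-o(n)}$ nodes are required, provided that $d\ge3$ in the semidefinite case.

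The main tool shows that a smoothed positive semidefinite matrix function is exponentially close to a positive semidefinite polynomial of low degree.

**Keywords** Polynomial Optimization · Separable Underestimators · Branch-and-Bound · Extended Formulations

## 1 Introduction

Most solvers for non-convex problems assemble their lower bounds from inequalities derived before the instance is known. A particularly clear example is the algorithm of Buchheim and D'Ambrosio [6] for box-constrained mixed-integer polynomial optimization. After scaling, this is the problem

$$\min\{f(x): x\in X\},\qquad X=X_1\times\dots\times X_n, \tag{MIPO}$$

where $f$ has degree at most $d$, and each $X_i$ is either $[-1,1]$ or a set of equally spaced points from $-1$ to $1$.

The algorithm uses separable underestimators $g(y)=\sum_i g_i(y_i)$, which are easy to minimize. For a polynomial $p$, the best one on average solves

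$$\max\Big\{\int_{[-1,1]^n} g\;:\; g\le p \text{ on }[-1,1]^n,\ g\text{ separable},\ \deg g\le 2\lceil d/2\rceil\Big\}. \tag{P}$$

In [6], Problem (P) is solved offline for single monomials, and the stored solutions are added up at each node. On dense random instances, this small table compared well with solvers based on much more elaborate relaxations. This raises two questions. How many nodes does the method need? Could a better table reduce that number?

We answer both questions asymptotically. We allow a table to consist of arbitrary non-negative functions, or even of an arbitrary positive semidefinite matrix function. For dense random instances with continuous variables, fixed degree and fixed relative accuracy, the smallest tree has $n^{(\gamma+o(1))n}$ leaves, with $\gamma$ as follows.

| Source of the bounds | $\gamma$ | $d=4$ | Attained by |
|---|---|---|---|
| best linear table of size $2^{n^{o(1)}}$ | $\frac{d-1}{2d}$ | $3/8$ | the table of [6] |
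| best semidefinite table of size $2^{n^{o(1)}}$ | $\frac{d-2}{4d}$ | $1/8$ | sums of squares of degree $2d$ |
| (P) for the whole polynomial | $0$ | $0$ | any optimal solution |

Thus the method of [6] has the best exponent of all methods based on a fixed linear relaxation of this size. Its superexponential growth comes from precomputation, since separability and the averaging in (P) are compatible with trees of size $2^{O(n)}$.

Earlier work mostly concerns the gap of a single relaxation. Boland et al. [4] showed that the McCormick relaxation of a bilinear function can lose a factor of order $\sqrt n$. Lower bounds for arbitrary linear relaxations of constraint satisfaction problems are proved in [7, 12], and for random instances in [5]. Fawzi [8] used hypercontractivity to bound the Gaussian width of polyhedral approximations of the semidefinite cone. Our argument for linear tables adapts his technique.

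For the sum-of-squares hierarchy, the gap on random tensors is known [2, 10, 11]. For arbitrary semidefinite relaxations, the closest work is that of Lee, Raghavendra and Steurer [13]. They approximate semidefinite factorizations by low-degree squares using entropy. This gives bounds $2^{n^{\Omega(1)}}$ for exact formulations and superpolynomial bounds for approximate ones.

Our Theorem 1 is an approximation result of the same kind, in which the degree is only polylogarithmic in the inverse error. It shows that the pseudo-calibration of Barak et al. [1] yields a dual solution for any given small semidefinite relaxation. For $d\ge3$, the gap $n^{(d-2)/4-o(1)}$ known for sums of squares therefore holds for every semidefinite relaxation of size $2^{n^{o(1)}}$. To bound trees we need more, since nodes are chosen after $f$ has been seen. We construct one dual solution that serves all nodes at once.

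Section 2 introduces tables and constructs this dual solution. Section 3 derives the lower bounds, and Section 4 the matching upper bounds. Section 5 discusses their scope.

## 2 Separable Underestimators from Precomputed Tables

The degree $d\ge2$ is fixed. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. *With high probability* means with probability tending to one as $n\to\infty$, uniformly in the table and in $X$. We write
$$\|p\|=\max_{[-1,1]^n}|p|,\qquad \Delta=n^{(d+1)/2}.$$
For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms.

### 2.1 Tables and Bounds

A *node* is a box $Q$ whose vertices belong to $X$. If it has center $z$ and half-widths $r_1,\dots,r_n$, we put
$$f_Q(y)=f(z+r\circ y)\quad(y\in[-1,1]^n),\qquad s(Q)=\sum_i r_i,$$
where $\circ$ is the componentwise product.

**Definition 1** A *table of size $M$* is a map $B$ from $[-1,1]^n$ to the positive semidefinite $M\times M$ matrices. It is *linear* if all its values are diagonal. A number $\beta$ is a *$B$-bound* for $Q$ if
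$$f_Q(y)=g(y)+\langle A,B(y)\rangle\qquad\text{for all }y\in[-1,1]^n, \tag{1}$$
where $A\succeq0$, $g$ is separable, and $g(y)\ge\beta$ whenever $z+r\circ y\in X$.

The table is chosen independently of $f$. The matrix $A$ and the function $g$ may depend on $f$ and $Q$ in any way, and no degree bound is imposed on $B$ or $g$.

The *monomial table* of [6] is linear. Its entries are $\pm y^\alpha-g_\alpha^\pm(y)$ for $|\alpha|\le d$, where $g_\alpha^\pm$ solves (P) for $\pm y^\alpha$ in the variables of that monomial. One solution is fixed for each monomial up to renaming variables.

Extended formulations also give tables, as in the factorization theorems [9, 16]. Consider a polyhedron or spectrahedron in any dimension. Suppose that each $y$ is assigned a feasible point, and each polynomial $p$ an affine objective with value $p(y)$ at that point. Let $B(y)$ be the slack matrix of the constraints there. Conic duality, applied in the smallest face containing the feasible set, gives (1) with $g$ constant and equal to the value of the relaxation. The size $M$ is the number of inequalities, or the order of the matrix inequality. In particular, McCormick, RLT and moment relaxations rebuilt at each node are covered.

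Our lower bounds use (1) and $B(y)\succeq0$ only for $y\in\{\pm1\}^n$. They therefore also cover entries valid only at integer points, such as those in [6, Section 2.5].

### 2.2 Random Instances

A *random instance* is a polynomial $f=\sum_{|\alpha|\le d}c_\alpha x^\alpha$ with independent mean-zero coefficients in $[-1,1]$, where those of degree $d$ are uniform on $[-1,1]$. After scaling, this includes the complete instances of [6] on any box $[-U,U]^n$ with $U\ge1$.

For $J\subseteq\{1,\dots,n\}$ let $y^J=\prod_{i\in J}y_i$. Every function on $\{\pm1\}^n$ has a unique expansion $\varphi=\sum_J\hat\varphi(J)y^J$. Define
$$F_j(Q)=\sum_{|J|=j}|\hat f_Q(J)|.$$
If $|S|=d$ and $c_S$ is the coefficient of $x^S$ in $f$, then
$$\hat f_Q(S)=c_S\,r^S. \tag{2}$$
So branching never reverses the sign of these coefficients.

**Lemma 1** *With high probability, a random instance satisfies $\|f\|\le C\Delta$, and every box $Q\subseteq[-1,1]^n$ with $s=s(Q)\ge n^{(d+1)/(2d)}$ satisfies*
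$$F_d(Q)\ge s^d/C,\qquad F_j(Q)\le Cn^{(d-j)/2}\big(s^j+s^{j/2}\sqrt{n\log n}\big)\quad(1\le j<d).$$

*Proof* Each homogeneous part of $f$ is the diagonal of a multilinear form in which each coefficient occurs once. This form attains its maximal modulus at one of at most $2^{dn}$ tuples of sign vectors. Hoeffding's inequality and a union bound give $\|f\|\le C\Delta$.

Fix $Q$. The coefficient of $y^J$ in the restriction of $(z+r\circ y)^\alpha$ to $\{\pm1\}^n$ has modulus at most $\prod_{i\in J}\alpha_ir_i$. For $|J|=j$, it is non-zero for at most $Cn^{d-j}$ exponents $\alpha$. Hence
$$\mathbb E F_j\le Cn^{(d-j)/2}s^j.$$
By (2) and $r_i\le1$, we also have $\mathbb EF_d=\frac12\sum_{|S|=d}r^S\ge (s-d)^d/(2\,d!)$.

Changing $c_\alpha$ changes $F_j$ by at most $C\sum r^J$, summed over the $j$-subsets $J$ of the support of $\alpha$. The squares of these bounds sum to at most $Cn^{d-j}s^j$. By the bounded differences inequality and a union bound, with high probability
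$$|F_j-\mathbb EF_j|\le Cn^{(d-j)/2}s^{j/2}\sqrt{n\log n}$$
for all $j$ and all $e^{O(n\log n)}$ boxes with endpoints in $n^{-d}\mathbb Z$.

Rounding an arbitrary box outwards to this grid changes $F_j$ by at most $C$, and $s$ by at most one. Finally, $s^{d/2}\ge n^{3/4}$, so the deviation of $F_d$ is $o(s^d)$. □

### 2.3 Low-Degree Approximation of Positive Semidefinite Functions

Let $\sigma$ be uniform on $\{\pm1\}^N$. For a matrix function $A$, put $\|A\|_a=(\mathbb E\|A(\sigma)\|_F^a)^{1/a}$. The noise operator is
$$T_\rho A(\sigma)=\mathbb E[A(\sigma')\mid\sigma],$$
where $\sigma'$ arises by flipping each sign independently with probability $(1-\rho)/2$. It multiplies the terms of degree $m$ by $\rho^m$. We use the hypercontractive inequality [14, Chapters 9 and 10]
$$\|T_\rho A\|_b\le\|A\|_a\qquad\text{for }1<a\le b,\quad \rho^2\le\frac{a-1}{b-1}. \tag{3}$$
The matrix case follows from the scalar case because $\|T_\rho A\|_F\le T_\rho\|A\|_F$ pointwise.

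The idea of the next proof is to subtract a smooth square repeatedly, keeping the remainder positive semidefinite. Entropy forces the remainder to decay geometrically.

**Theorem 1** *Let $K\ge\log M$ be an integer exceeding an absolute constant, and put*
$$L=80K^2,\qquad D=8KL,\qquad \rho=e^{-1}(2L)^{-1/2}.$$
*Let $A$ map $\{\pm1\}^N$ to positive semidefinite $M\times M$ matrices of trace at most one. Then there is a matrix polynomial $P$ of degree at most $D$, positive semidefinite on $\{\pm1\}^N$, with*
$$\|T_\rho A-P\|_2\le e^{-K}.$$

*Proof* Put $\theta=e^{-1/L}$ and $A_0=A$, and define
$$V_j=T_\theta\big(A_j^{1/2}\big),\qquad A_{j+1}=T_\theta A_j-V_j^2.$$
With $\sigma'$ the noisy copy of $\sigma$ for the parameter $\theta$, we have
$$A_{j+1}(\sigma)=\mathbb E\big[(A_j(\sigma')^{1/2}-V_j(\sigma))^2\mid\sigma\big]. \tag{4}$$
By induction, $A_j\succeq0$, $\operatorname{tr}A_j\le1$ and $\|V_j\|_F\le1$ everywhere. The masses $m_j=\mathbb E\operatorname{tr}A_j$ are non-increasing. We first show that $m_L\le e^{-4K}$.

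Let $\mathcal E(Y)=-\mathbb E\operatorname{tr}(Y\log Y)$. The scalar inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ implies
$$\operatorname{tr}\big(Y\log Y-Y\log Z-Y+Z\big)\ge\|Y^{1/2}-Z^{1/2}\|_F^2$$
for $Y,Z\succeq0$ with the range of $Y$ contained in that of $Z$. To see this, apply it to each pair of eigenvalues and weight by the squared inner product of the eigenvectors.

Take $Y=A_j(\sigma')$ and $Z=T_\theta A_j(\sigma)$, and average. Since the conditional mean minimizes the mean squared error, (4) gives
$$\mathcal E(T_\theta A_j)-\mathcal E(A_j)\ge\mathbb E\big\|A_j(\sigma')^{1/2}-(T_\theta A_j(\sigma))^{1/2}\big\|_F^2\ge m_{j+1}.$$
Operator monotonicity of the logarithm gives $\mathcal E(Y+Z)\le\mathcal E(Y)+\mathcal E(Z)$. Therefore
$$m_{j+1}\le\mathcal E(A_{j+1})-\mathcal E(A_j)+\mathcal E(V_j^2).$$

Sum this over $\ell=20K$ consecutive indices, starting at $i$. As $\mathcal E(A_i)\ge0$, we obtain
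$$\ell\,m_{i+\ell}\le\mathcal E(A_{i+\ell})+\sum_{j=i}^{i+\ell-1}\mathcal E(V_j^2)\le m_i\log\frac{(\ell+1)M}{m_i}.$$
The last step is Jensen's inequality: the matrices involved have $(\ell+1)M$ eigenvalues, with expected sum $m_i$.

If $m_i\ge e^{-4K}$, the logarithm is at most $6K$, so $m_{i+\ell}\le m_i/e$. Since $L=4K\ell$, this proves $m_L\le e^{-4K}$. As $\|A_L\|_F^2\le\operatorname{tr}A_L$, it follows that $\|A_L\|_2\le e^{-2K}$.

Now put $\rho'=(2L)^{-1/2}$, so that $\rho=\rho'\theta^L$. Unrolling the recursion gives
$$T_\rho A=T_{\rho'}A_L+\sum_{j<L}T_{\rho'\theta^{L-1-j}}(V_j^2).$$
Let $U_j$ be the part of $V_j$ of degree at most $D/2$, and define
$$P=\sum_{j<L}T_{\rho'\theta^{L-1-j}}(U_j^2).$$
The $U_j$ are symmetric, so $P$ is positive semidefinite, and its degree is at most $D$.

Write $T_\theta=T_{\sqrt\theta}T_{\sqrt\theta}$ and apply (3) to one factor. Since $1/\theta\ge1+1/L$, this gives
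$$\|V_j-U_j\|_{2+1/L}\le\theta^{D/4}\|A_j^{1/2}\|_2\le e^{-2K}.$$
Pointwise, $\|V_j^2-U_j^2\|_F\le2\|V_j-U_j\|_F+\|V_j-U_j\|_F^2$. A second use of (3) yields
$$\|T_{\rho'}(V_j^2-U_j^2)\|_2\le\|V_j^2-U_j^2\|_{1+1/(2L)}\le3e^{-2K}.$$
Hence $\|T_\rho A-P\|_2\le(3L+1)e^{-2K}\le e^{-K}$. □

### 2.4 Dual Solutions for Arbitrary Tables

In [6], measures certify that an underestimator cannot be improved. To limit what a table can prove, a signed measure suffices, as long as it is non-negative on the table.

Let $\sigma=(\sigma_S)$ be independent uniform signs indexed by the $d$-subsets $S$ of $\{1,\dots,n\}$. For a table of size $M$, put
$$k=\log(M+n).$$

**Theorem 2** *There is $c=c(d)>0$ with the following property. Let $B$ be a table with $k\le n^c$. With high probability over $\sigma$, there is a linear functional $\Lambda$ on the functions on $\{\pm1\}^n$ such that $\Lambda(B)\succeq0$, $1\le\Lambda(1)\le3$, and*
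$$\sigma_S\Lambda(y^S)\ge k^{-C}n^{-d/4}\quad(|S|=d),\qquad |\Lambda(y^J)|\le2n^{-|J|/4}\quad(0<|J|<d). \tag{5}$$
*If $B$ is linear, one can instead achieve*
$$\sigma_S\Lambda(y^S)\ge k^{-C}\quad(|S|=d),\qquad |\Lambda(y^J)|\le n^{-d}\quad(0<|J|<d). \tag{6}$$

*Proof* Let $y$ be uniform on $\{\pm1\}^n$. By restricting to the range of $\mathbb E_yB$ and applying a congruence, we may assume $\mathbb E_yB=I$. This preserves linearity. Put
$$\delta=n^{-4d},\qquad K=\lceil\log(M/\delta^2)\rceil\le Ck,\qquad G=\{y:\operatorname{tr}B(y)\le M/\delta\}.$$
By Markov's inequality, $\Pr(y\notin G)\le\delta$.

For a family $H$ of $d$-sets, let $\partial H$ be the set of indices that lie in an odd number of its members. For parameters $\eta$ and $D$ to be chosen, define
$$w_\eta(\sigma,y)=\sum_{|H|\le D}\eta^{|H|}\sigma^Hy^{\partial H}=\sum_Jw_{\eta,J}(\sigma)\,y^J.$$
This is the density $\prod_S(1+\eta\sigma_Sy^S)$ truncated to degree $D$ in $\sigma$, as in pseudo-calibration [1]. We set
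$$\Lambda(\varphi)=\mathbb E_y\big[(1+1_G(y)w_\eta(\sigma,y))\,\varphi(y)\big].$$
Then $\Lambda(B)=I+W(\sigma)$, where $W=\mathbb E_y[1_Gw_\eta B]$.

The functions $w_{\eta,J}$ are mutually orthogonal. Our parameters will satisfy
$$\|w_{\eta,J}\|_2^2\le2\qquad\text{for all }J. \tag{7}$$
The kernel $w_\eta$ then defines an operator of norm at most $\sqrt2$ between the two $L^2$ spaces, in either direction. Apply it to $y^J(1-1_G)$, whose squared norm is at most $\delta$. Chebyshev's inequality and a union bound show that, with high probability,
$$\big|\Lambda(y^J)-1_{J=\emptyset}-w_{\eta,J}\big|\le n^{-d}\qquad\text{for all }|J|\le d. \tag{8}$$

*Linear tables.* Take $D=1$ and $\eta=(2eK^{(d+1)/2})^{-1}$. Then (7) is immediate. For small $c$, (8) gives (6) and the bounds on $\Lambda(1)$.

Let $\varphi$ be a diagonal entry of $1_GB$. Then $0\le\varphi\le e^K$ and $\mathbb E\varphi\le1$, so (3) gives
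$$\Big(\sum_{|S|=d}\hat\varphi(S)^2\Big)^{1/2}\le K^{d/2}\|\varphi\|_{1+1/K}\le eK^{d/2}.$$
The corresponding entry of $W$ is $\mathbb E\varphi+\eta\sum_S\sigma_S\hat\varphi(S)$. By Hoeffding's inequality, it is below $-1$ with probability at most $e^{-2K}$. A union bound over the entries gives $\Lambda(B)\succeq0$ with high probability.

*General tables: the moments.* Take $D$ and $\rho$ from Theorem 1, and put
$$\kappa=\tfrac12(dD)^{-d/2},\quad\eta_0=\kappa n^{-d/4},\quad b=2d\log n,\quad u=\frac{\rho\kappa}{4\sqrt b},\quad\eta=\frac{u\eta_0}{\sqrt b}.$$
Then $k^{-C}n^{-d/4}\le\eta\le\rho\eta_0$.

We count the families $H$ with $|H|=m\le D$ and $\partial H=J$, where $|J|=j$. Write $H$ as a word of length $dm$. Mark one occurrence of each element of $J$, and match the other positions in pairs with equal letters. There are at most $(dD)^{dm}$ choices of marks and pairs, and at most $n^{(dm-j)/2}$ choices of the paired letters. Consequently
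$$\sum_{|H|=m,\ \partial H=J}\eta_0^{2m}\le4^{-m}n^{-j/2}. \tag{9}$$
This proves (7) for every parameter up to $\eta_0$.

Let $e_J$ consist of the terms of $w_{\eta,J}$ with $|H|\ge2$. The other terms are $1$ if $J=\emptyset$ and $\eta\sigma_J$ if $|J|=d$. By (3) and (9),
$$\|e_J\|_b^2\le n^{-j/2}\sum_{m\ge2}(u^2/4)^m\le u^4n^{-j/2}/12.$$
Thus $\Pr(|e_J|>u^2n^{-j/4})\le e^{-b}=n^{-2d}$, and with high probability $|e_J|\le u^2n^{-|J|/4}$ for all $|J|\le d$.

For $|J|=d$, this bound equals $\rho\eta/4\le\eta/4$. For small $c$ we also have $n^{-d}\le\eta/4$. Together with (8), this proves (5) and the bounds on $\Lambda(1)$.

*General tables: positivity.* Let $\Omega$ be the event that $W(\sigma)$ has an eigenvalue below $-1$. On $\Omega$, let $A(\sigma)$ be the projector onto a corresponding eigenvector, and put $A=0$ elsewhere. Then
$$\mathbb E_\sigma\langle A,W\rangle\le-\Pr(\Omega).$$
Let $P$ be given by Theorem 1 for this $A$. For each $y$,
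$$\mathbb E_\sigma[w_\eta A]=\mathbb E_\sigma[w_{\eta/\rho}\,T_\rho A]=\mathbb E_\sigma[w_{\eta/\rho}P]+R(y),$$
where $\|R\|_2\le\sqrt2e^{-K}$ by the operator bound, applied entrywise.

Since $P$ has degree at most $D$, the truncation in $w_{\eta/\rho}$ does not affect the first term. That term is thus the mean of $P$ under the probability density $\prod_S(1+(\eta/\rho)\sigma_Sy^S)$, and it is positive semidefinite. Hence
$$\mathbb E_\sigma\langle A,W\rangle\ge\mathbb E_y\big[1_G\langle B(y),R(y)\rangle\big]\ge-\frac M\delta\sqrt2e^{-K}\ge-\sqrt2\,\delta.$$
So $\Pr(\Omega)\le\sqrt2\,\delta$, and $\Lambda(B)\succeq0$ outside $\Omega$. □

## 3 Lower Bounds for Branch-and-Bound

Define
$$\gamma=\frac{d-1}{2d}\ \text{ for linear tables},\qquad\gamma=\frac{d-2}{4d}\ \text{ for general tables}.$$

**Theorem 3** *There is $C_0=C_0(d)\ge1$ such that, for every table $B$, the following holds with high probability for a random instance. If a node $Q$ satisfies $t:=s(Q)\,n^{\gamma-1}\ge k^{C_0}$, then every $B$-bound $\beta$ for $Q$ satisfies*
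$$\beta\le-k^{-C_0}\,t^d\Delta.$$

*Proof* Append the diagonal entries $1$ and $1\pm y_i$ to $B$. This changes $k$ by at most a constant. We may assume that Theorem 2 applies, since otherwise no node satisfies the hypothesis for large $C_0$. Take $\sigma_S=-\operatorname{sgn}c_S$, and assume the conclusions of Lemma 1 and Theorem 2.

On $\{\pm1\}^n$, the function $g-\beta$ in (1) is affine and non-negative. It is therefore a non-negative combination of the appended entries. Applying $\Lambda$ to (1) gives
$$\beta\Lambda(1)\le\Lambda(f_Q)=\sum_J\hat f_Q(J)\Lambda(y^J). \tag{10}$$

Write $s=s(Q)$. Since $t\ge1$, Lemma 1 applies to $Q$. By (2), (5) and (6), the terms with $|J|=d$ sum to at most $-k^{-C}s^d$ for linear tables, and to at most $-k^{-C}n^{-d/4}s^d$ for general tables. In both cases this is at most $-k^{-C_1}t^d\Delta$ for a constant $C_1$.

The constant term is at most $3\|f\|\le C\Delta$. For linear tables, the remaining terms contribute at most $C$. For general tables, we have $sn^{-3/4}=tn^{1/(2d)}$ and $s\le n$. The terms of degree $1\le j<d$ then contribute at most
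$$2n^{-j/4}F_j\le Cn^{d/2}(sn^{-3/4})^j+C\Delta\,n^{-j/4}\sqrt{\log n}\le Ct^{d-1}\Delta.$$
Altogether, $\Lambda(f_Q)\le(Ct^{d-1}-k^{-C_1}t^d)\Delta$. As $k\to\infty$, the claim follows from (10) with $C_0=C_1+1$. □

At the root we have $t=n^\gamma$, while the optimal value is at least $-C\Delta$. A table of size $2^{n^{o(1)}}$ therefore loses a factor of at least $n^{(d-1)/2-o(1)}$ if it is linear, and at least $n^{(d-2)/4-o(1)}$ in general for $d\ge3$.

A *certificate with tolerance $\tau$* is a family of nodes covering $X$, each with a $B$-bound of at least $\min_Xf-\tau$. The leaves of a completed branch-and-bound tree form such a family, whatever the branching rule, node order and primal heuristic. Let $q=\min_i|X_i|$, so that $q=\infty$ in the continuous case.

**Theorem 4** *Fix $\varepsilon\ge0$. For every table $B$, with high probability for a random instance, every certificate with tolerance $\varepsilon\Delta$ contains at least*
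$$\Big(\frac{k^{C_0}}{n^{\gamma}}+\frac1q\Big)^{-n}$$
*nodes. In particular, let $M=2^{n^{o(1)}}$. For continuous variables, this number is $n^{(\gamma-o(1))n}$. For fixed finite $q$ and $\gamma>0$, it is $q^{n-o(n)}$.*

*Proof* If $t\ge k^{C_0}$, Theorem 3 gives $\beta\le-k\Delta$. By Lemma 1, this is below $\min_Xf-\varepsilon\Delta$ for large $n$. Every node of a certificate thus satisfies $s(Q)/n<k^{C_0}n^{-\gamma}$.

Under the uniform distribution on $X_i$, an interval of half-width $r_i$ has probability at most $r_i+1/q$. By the inequality of arithmetic and geometric means, $Q$ has probability at most $(s(Q)/n+1/q)^n$ under the product distribution. These probabilities must sum to at least one. □

## 4 Underestimators Attaining the Bounds

We use the branch-and-bound scheme of [6]. At each node, it minimizes a separable underestimator $g$ of $f_Q$ over the feasible points and evaluates $f$ at the minimizer. It closes the node if the bound is within $\tau$ of the incumbent, and otherwise bisects a longest edge.

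**Lemma 2** *Let $0<r\le1$. If $f_Q-g\le\tau$ at every node whose half-widths are all at most $r$, then the tree has at most $(2/r)^n$ leaves.*

*Proof* Such a node is closed by its own feasible solution. Along any path, each variable is therefore bisected at most $\lceil\log_2(1/r)\rceil$ times. □

### 4.1 Monomial-wise and Whole-Polynomial Underestimators

Write $f(z+h)=\sum_jf_{z,j}(h)$ with $f_{z,j}$ homogeneous of degree $j$. For $z\in[-1,1]^n$,
$$\|f_{z,j}\|\le C\|f\|. \tag{11}$$
Indeed, all norms on univariate polynomials of degree at most $d$ are equivalent. Applied along lines through the origin, this bounds $|f|$ on $[-2,2]^n$. Applied to $t\mapsto f(z+th)$, it then gives (11).

The Bohnenblust–Hille inequality [3] states that the coefficients of a homogeneous polynomial $p=\sum p_\alpha h^\alpha$ of degree $1\le j\le d$ have $\ell_{2j/(j+1)}$-norm at most $C\|p\|$. By Hölder's inequality,
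$$\sum_\alpha|p_\alpha|\le Cn^{(j-1)/2}\|p\|. \tag{12}$$

Apply (12) to the degree-$d$ part of the multilinear polynomial that agrees with $f-\min_Xf$ on $\{\pm1\}^n$. With Lemma 1, this shows that $\max_Xf-\min_Xf$ and $\|f\|$ are both of order $\Delta$ for a random instance, with high probability. The tolerances $\varepsilon\Delta$ and $\varepsilon\|f\|$ thus both express a fixed accuracy relative to the range of $f$.

**Theorem 5** *Let $f$ be any polynomial of degree at most $d$, and let $\tau=\varepsilon\|f\|$ with $0<\varepsilon\le1$.*

*(a) With the monomial-wise underestimators of [6], the tree has at most $\big(C\varepsilon^{-1/2}n^{(d-1)/(2d)}\big)^n$ leaves.*

*(b) With an optimal solution of* (P) *for $f_Q$ at each node, it has at most $(C\varepsilon^{-1/2})^n$ leaves.*

*Proof* Consider a node with half-widths at most $r\le1$.

(a) Monomials of degree at most one are reproduced exactly. All other table entries are bounded by $C$, as there are finitely many types. By (11) and (12),
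$$f_Q-g\le C\|f\|\sum_{j=2}^dr^jn^{(j-1)/2}.$$
For $r=\lambda n^{-(d-1)/(2d)}$ with $\lambda\le1$, each summand is at most $\lambda^2$. Take $\lambda=\sqrt\varepsilon/C$ and apply Lemma 2.

(b) Let $a$ be the affine part of $f_Q$. By (11), $|f_Q-a|\le R:=Cr^2\|f\|$. Since $a-R$ is feasible for (P), the non-negative separable polynomial $h=a+R-g$ has mean at most $2R$.

Write $h=h_0+\sum_ih_i(y_i)$ with $\min h_i=0$ and a constant $h_0\ge0$. By equivalence of norms, the maximum of each $h_i$ is at most $C$ times its mean. Hence $f_Q-g\le h\le CR$. Take $r=\sqrt\varepsilon/C$. □

### 4.2 Sum-of-Squares Underestimators

Let $v(y)$ be the vector of monomials of degree at most $d$. The *sum-of-squares table* has the diagonal blocks $v(y)v(y)^\top$ and $1-y^{2\alpha}$ for $|\alpha|\le d$. Its size is $O(n^d)$. The spectral estimates below are standard, and the treatment of odd degrees follows [11]. We need them uniformly over all nodes.

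**Theorem 6** *Let $\tau=\varepsilon\Delta$ with $0<\varepsilon\le1$. With high probability for a random instance, underestimators certified by the sum-of-squares table give a tree with at most*
$$\Big(C\sqrt{\varepsilon^{-1}\log n}\;n^{(d-2)/(4d)}\Big)^n$$
*leaves.*

*Proof* Let $\mathcal C=\{\langle A,B(\cdot)\rangle:A\succeq0\}$, and define the seminorm
$$\nu(p)=\inf\{\beta:\beta+p\in\mathcal C,\ \beta-p\in\mathcal C\}.$$
Shrinking individual variables maps $\mathcal C$ into itself, so it does not increase $\nu$. For $a\le d$ we have $n^a-|y|^{2a}\in\mathcal C$, where $|y|$ is the Euclidean norm. Hence every square matrix $Y$ of order $n^a$ satisfies
$$\nu\big(\langle y^{\otimes a},Yy^{\otimes a}\rangle\big)\le n^a\|Y\|_{\rm op}. \tag{13}$$

Let $Y$ be a tensor of order $2\le j\le d$, and put $p_Y(y)=\langle Y,y^{\otimes j}\rangle$. We claim that
$$\nu(p_Y)\le n^{j/2}\|Y\|_F,\qquad\mathbb E\,\nu(p_Y)\le Cn^{3j/4}(\log n)^{1/4}, \tag{14}$$
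where the second estimate is for independent standard Gaussian entries. For even $j$, both follow from (13) and the usual norm bound for Gaussian matrices.

For $j=2a+1$, write $p_Y=\sum_iy_ip_i$ with $p_i=\langle y^{\otimes a},Y_iy^{\otimes a}\rangle$. For every $t>0$, the polynomial $\frac t2|y|^2+\frac1{2t}\sum_ip_i^2\pm p_Y$ is a sum of squares. Therefore
$$\nu(p_Y)^2\le n\,\nu\Big(\sum_ip_i^2\Big).$$
Applying (13) to $\sum_iY_i\otimes Y_i$ gives the first estimate in (14).

In the Gaussian case, $\mathbb E\,p_i^2=|y|^{4a}$, so
$$\nu\Big(\sum_ip_i^2\Big)\le n^{2a+1}+n^{2a}\Big\|\sum_i\big(Y_i\otimes Y_i-\mathbb E\,Y_i\otimes Y_i\big)\Big\|_{\rm op}.$$
For independent signs $\xi_i$ and square matrices $Z_i$ of order $m$, the matrix Khintchine inequality [15] gives
$$\mathbb E\Big\|\sum_i\xi_iZ_i\Big\|_{\rm op}\le\Big(2\log(2m)\sum_i\|Z_i\|_{\rm op}^2\Big)^{1/2}.$$
By symmetrization and $\mathbb E\|Y_i\|_{\rm op}^4\le Cn^{2a}$, the centered sum has expected norm at most $Cn^{a+1/2}\sqrt{\log n}$. This proves (14).

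Now represent the degree-$m$ part of $f$ by a tensor $Z$ in which each coefficient occurs once and all other entries vanish. The polynomial $f_{z,j}$ is a sum of at most $C$ terms, each obtained by inserting $z$ into $m-j$ specified slots of such a tensor.

Let $\Phi(Z)$ be the maximum of $\nu$ over all insertions of sign vectors into these slots. By convexity in each slot, $\Phi(Z)$ bounds the seminorm of the term for every $z\in[-1,1]^n$. Since $\Phi$ is a seminorm, Jensen's inequality allows us to replace the entries of $Z$ first by random signs and then by standard Gaussians, losing at most a factor $\sqrt{\pi/2}$ in the bound on $\mathbb E\Phi$.

Each of the at most $2^{dn}$ insertions then gives $n^{(m-j)/2}$ times a standard Gaussian tensor. By (14) and Gaussian concentration for Lipschitz functions,
$$\mathbb E\Phi\le Cn^{(d-j)/2}\big(n^{3j/4}(\log n)^{1/4}+n^{(j+1)/2}\big).$$
Markov's inequality shows that, with high probability,
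$$\nu(f_{z,j})\le n^{d/2+j/4}\log n\qquad\text{for all }z\in[-1,1]^n,\ 2\le j\le d.$$

Take $r=\lambda n^{-(d-2)/(4d)}$ with $\lambda^2=\varepsilon/(4d\log n)$. At a node with half-widths at most $r$, the non-affine part $R$ of $f_Q$ satisfies
$$\nu(R)\le n^{d/2}\log n\sum_{j=2}^d\lambda^jn^{j/(2d)}\le\tau/4.$$
Thus $\tau/2\pm R\in\mathcal C$. The affine function $g=f_Q-R-\tau/2$ satisfies (1) and $f_Q-g\le\tau$. Lemma 2 completes the proof. □

## 5 Conclusions and Future Directions

For dense random polynomials of fixed degree in continuous variables, Theorems 4–6 identify the optimal exponent of the tree size at fixed relative accuracy. Among tables of size $2^{n^{o(1)}}$, the monomial table is optimal in the linear class, and the sum-of-squares table is optimal in the semidefinite class. For tables of polynomial size, the upper and lower bounds differ by a factor $(\log n)^{O(n)}$.

The results are asymptotic and do not predict running times in the dimensions tested in [6]. They assume one table, rescaled to every node, and pruning by bounds. They do not cover branching on general disjunctions, separate domain reduction rules, or relaxations designed for the given objective. Cutting planes are covered when the whole family from which they are drawn is counted in $M$.

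Theorem 5(b) shows that underestimators adapted to the objective can remove the superexponential growth, but it gives no efficient way to solve (P). It would be interesting to know which efficiently computable adaptive underestimators achieve the same, and what the optimal exponents are for sparse instances.
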